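# A Short Proof that Linear-bounded Term Rewriting Systems are Learnable from Positive Examples

Claude

*Autonomous unpublished manuscript*

**Abstract**

A theorem of Krishna Rao states that the linear-bounded term rewriting systems with at most $m$ rules, each of size at most $k$, are inferable from positive data. In this paper, we prove it in a few lines from the definitions. Such systems define finitely many concepts, and a machine can tell these apart by watching a fixed finite set of examples. The proof analyses no derivations, cites no learnability criterion, and needs neither linear-boundedness nor the bound $m$. As a supplement, we show that a decidability claim used in the original proof is false, and that no proof can supply the inference machine effectively in $k$.

## 1 Introduction

Gold [4] introduced identification in the limit and showed that positive examples do not suffice to identify the regular languages. Angluin [1] characterized the indexed families of recursive languages for which they do suffice, and Shinohara [13] found a convenient sufficient condition, bounded finite thickness. Krishna Rao carried this line of work over to term rewriting systems (TRSs), first for simple flat systems [6] and then for linear-bounded systems [7].

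The main result of [7], Theorem 7 there, is the inferability of linear-bounded TRSs with at most $m$ rules of size at most $k$. Its proof bounds the sizes of normal forms and redexes in innermost derivations, deduces decidability of reachability and bounded finite thickness, and then invokes Shinohara's theorem.

In this paper, we replace all these steps by two observations. Rules of bounded size over a finite signature define only finitely many concepts (Lemma 1). Finitely many concepts can be inferred by table look-up (Lemma 2). The inferability of finite classes is folklore, and we claim no credit for it. Our contribution is to notice that it gives the whole theorem, provided it is used in a form that makes no membership tests.

Sections 2 and 3 recall the definitions. Sections 4 and 5 contain the entire proof. Section 6, on which the proof does not depend, shows that the use of a table loses nothing. Section 7 compares the argument with earlier work.

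## 2 Preliminaries

As in [7], $\Sigma$ is a fixed **finite** set of function symbols, divided into *defined symbols* and *constructors*. Terms are built from $\Sigma$ and variables, and $|t|$ counts the occurrences of function symbols and variables in $t$. A *constructor term* contains no defined symbol. A *level 1 term* is a defined symbol applied to constructor terms.

**Definition 1** A *rule* $l \to r$ is a pair of terms such that $l$ is not a variable and contains every variable of $r$. Its *size* is $|l|+|r|$. A *TRS* $R$ is a finite set of rules. We write $t \Rightarrow_R u$ if $u$ arises from $t$ by replacing a subterm $l\sigma$ by $r\sigma$, for some rule $l \to r$ in $R$ and substitution $\sigma$. The reflexive transitive closure of this relation is $\Rightarrow_R^*$.

**Definition 2** Let $U$ be the set of pairs $(t,u)$ with $t$ a level 1 term and $u$ a constructor term. The *concept* defined by $R$ is
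$$\Phi(R)=\{(t,u)\in U \mid t\Rightarrow_R^* u\}.$$

**Definition 3** A *positive presentation* of a nonempty concept $\Gamma$ is an infinite sequence whose set of entries is $\Gamma$. An *inference machine* is an algorithm that reads such a sequence entry by entry and may output TRSs as conjectures. It *converges to* $R$ if its sequence of conjectures is finite and ends in $R$, or is infinite and eventually equal to $R$.

**Definition 4** A machine *infers* a class $\mathcal C$ of TRSs if, for every $R\in\mathcal C$ and every positive presentation of $\Phi(R)$, it converges to some $R'$ with $\Phi(R')=\Phi(R)$. The class is *inferable from positive data* if such a machine exists.

## 3 Linear-bounded Term Rewriting Systems

We restate the definition from [7]. Its details are used only in Section 6.

**Definition 5** An *argument filter* selects some argument positions of each defined symbol. The *parametric size* of a constructor term is the linear expression given by $[x]=x$ for a variable, $[c]=0$ for a constant, and $[c(t_1,\dots,t_n)]=1+[t_1]+\dots+[t_n]$ for $n\ge1$. For a level 1 term $t$, $[t]$ is the sum of the parametric sizes of its selected arguments.

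**Definition 6** Let $l\to r$ be a rule with $l$ a level 1 term. Give a fresh variable $z_u$ to each subterm occurrence $u$ in $r$ whose root is defined. Form $\hat u$ from $u$ by replacing the maximal such occurrences strictly inside $u$ by their variables. Form $r^\circ$ from $r$ by replacing the maximal such occurrences, possibly $r$ itself, by their variables.

The rule is *linear-bounded* if, over non-negative values, the inequalities $[\hat u]\ge z_u$ together imply $[l]\ge[r^\circ]$ and all the inequalities $[l]\ge[\hat u]$. A TRS is *linear-bounded* if some filter makes all its rules linear-bounded.

**Example 1** Let $0$ be a constructor constant, and let the filter select only the first argument of each defined symbol. A rule $f(0,\dots)\to f'(0,\dots)$ between level 1 terms is linear-bounded, since $0\ge z$ implies both $0\ge z$ and $0\ge0$. So is a rule $f(0,\dots)\to0$ with a level 1 left-hand side. ◇

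## 4 A Finiteness Property

The following lemma is all we need to know about rewriting.

**Lemma 1** *For every $k$, the TRSs whose rules have size at most $k$ define only finitely many concepts.*

*Proof:* A rule of size at most $k$ has at most $k$ variables. Renaming the variables of a rule does not change the rewrite relation, so we may assume that they are among $x_1,\dots,x_k$. In prefix notation, each side of the rule is then a word of length at most $k$ over the finite alphabet $\Sigma\cup\{x_1,\dots,x_k\}$. Hence there are finitely many such rules, and finitely many sets of them. ◇

## 5 Inferability from Positive Data

In this section, we construct the inference machine.

**Lemma 2** *A class $\mathcal C$ of TRSs that defines only finitely many concepts is inferable from positive data, with all conjectures in $\mathcal C$.*

*Proof:* Choose $R_1,\dots,R_N\in\mathcal C$, one for each concept. For each pair $i<j$, choose an element that lies in exactly one of $\Phi(R_i)$ and $\Phi(R_j)$, and let $T$ be the finite set of these elements. Then the sets $T_i=T\cap\Phi(R_i)$ are pairwise distinct. Consider the following machine.

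> $S:=\emptyset$;
> **repeat forever**
> &emsp;read the next example $w$;
> &emsp;**if** $w\in T$ **then** $S:=S\cup\{w\}$;
> &emsp;**if** $S=T_i$ for some $i$ **then** output $R_i$.

This is an algorithm, because $T$ and the pairs $(T_i,R_i)$ form a finite table written into its program. On a positive presentation of $\Phi(R_j)$, the elements of $T$ that appear are exactly those of the finite set $T_j$. From some point on, therefore, $S=T_j$ and the machine outputs $R_j$ in every round. ◇

Lemmas 1 and 2 together give the main result.

**Theorem 1** *For every $k\ge1$, every class of TRSs whose rules have size at most $k$ is inferable from positive data, with all conjectures in the class. In particular, for all $m,k\ge1$, this holds for the class of linear-bounded TRSs with at most $m$ rules of size at most $k$.*

## 6 Limits on Effectiveness

Theorem 1, like Theorem 7 of [7], asserts that a machine exists for each $m$ and $k$. Our proof does not compute the table from these parameters. One might hope to do better by testing candidate systems against the examples. The following theorem rules out this and every other uniform construction.

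Part (b) is an analogue of the result of Osherson, Stob and Weinstein [11] that learners cannot be synthesized from finite sets of grammars (see also [2]). Its proof uses the locking sequence argument of Blum and Blum [3].

Let $\varphi_0,\varphi_1,\dots$ be a standard numbering of the partial recursive functions. We use two classical facts.

- The set $\{e\mid\varphi_e\text{ is total}\}$ is $\Pi^0_2$-complete, and hence not $\Sigma^0_2$ [12].
- Some register machine, started with register contents $(e,n,0,\dots,0)$, halts if and only if $\varphi_e(n)$ is defined [9]. Each of its non-halting states carries one instruction: either "increment register $j$ and go to $p$", or "if register $j$ is zero go to $p$, otherwise decrement it and go to $p'$".

**Theorem 2** *There are a finite signature and a number $m$ such that:*

*(a) $\Phi(R)$ is undecidable for some linear-bounded TRS $R$ with at most $m$ rules;*

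*(b) no algorithm, given $k$, produces a machine that infers the linear-bounded TRSs with at most $m$ rules of size at most $k$.*

*Proof:* Let the register machine above have $d$ registers, initial state $q_0$ and halting state $q_H$. The constructors are $0$ and a unary $s$, and $\bar n$ denotes the numeral $s^n(0)$. The defined symbols are the states, with arity $d+1$, and two binary symbols $g,h$. Write $q\langle t\rangle_j$ for $q(0,x_1,\dots,x_d)$ with $t$ in place of $x_j$.

For each increment instruction, at a state $q$, the system $A_e$ has the rule
$$q\langle x_j\rangle_j\to p\langle s(x_j)\rangle_j .$$
For each test instruction, at a state $q$, it has the rules
$$q\langle 0\rangle_j\to p\langle 0\rangle_j,\qquad q\langle s(x_j)\rangle_j\to p'\langle x_j\rangle_j .$$
Its remaining rules are
$$q_H(0,x_1,\dots,x_d)\to0,\qquad g(0,x)\to q_0(0,\bar e,x,0,\dots,0),$$
$$h(0,0)\to0,\qquad h(0,s(x))\to h(0,x).$$
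Put $B_e=A_e\cup\{g(0,x)\to h(0,x)\}$. Let $m$ be the number of rules of $B_e$, which does not depend on $e$. Both systems are linear-bounded by Example 1, and both define nonempty concepts.

In $A_e$, the only derivation from $g(0,\bar n)$ follows the run of the register machine. Thus $(g(0,\bar n),0)\in\Phi(A_e)$ if and only if $\varphi_e(n)$ is defined. Choosing $\varphi_e$ with undecidable domain proves (a).

No right-hand side contains $g$, so a derivation from a level 1 term can use the extra rule of $B_e$ only in its first step. A level 1 term $h(0,t)$ reaches a constructor term exactly when $t$ is a numeral, and the term reached is $0$. Hence
$$\Phi(B_e)=\Phi(A_e)\cup\{(g(0,\bar n),0)\mid n\ge0\},$$
and so $\Phi(A_e)=\Phi(B_e)$ if and only if $\varphi_e$ is total.

Suppose that (b) fails. Taking $k$ to be the largest rule size in $B_e$, we can compute from $e$ a machine that infers $\{A_e,B_e\}$. For a finite sequence $\tau$ of length $n$, let $M_e(\tau)$ be the last conjecture this machine makes within $n$ computation steps on input $\tau$, or $\bot$ if there is none. Reading an example takes at least one step, so $M_e(\tau)$ is a total computable function of $e$ and $\tau$. Consider the statement

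> $P(e)$: there is a finite sequence $\tau$ over $\Phi(A_e)$ such that $M_e(\tau\rho)=M_e(\tau)$ for every finite sequence $\rho$ over $\Phi(B_e)$.

Both concepts are recursively enumerable uniformly in $e$, so $P$ is a $\Sigma^0_2$ predicate.

If $P(e)$ holds, extend $\tau$ to a presentation of $\Phi(A_e)$, and also to one of $\Phi(B_e)$. The machine converges to $M_e(\tau)$ on both, so the concepts are equal.

Conversely, suppose that the concepts are equal and $P(e)$ fails. Starting from the empty sequence, alternately append the next element in an enumeration of the concept and a block $\rho$ over the concept that changes the value of $M_e$. This gives a presentation on which the machine does not converge, which is impossible.

Therefore $P(e)$ holds if and only if $\varphi_e$ is total. This makes totality $\Sigma^0_2$, a contradiction. ◇

## 7 Discussion

We have derived the main theorem of [7] from a count of rules and a finite table. We know of no earlier proof of it along these lines. (The later journal paper [8] returns to these classes. We have not been able to consult it, and our comparisons refer to [7].) The argument relates to earlier work as follows.

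1. The proof in [7] rests on Theorems 2–6 and Lemma 1 of that paper and on Shinohara's theorem. None of these is used here. Moreover, Theorem 5 and Lemma 1 of [7] assert that the concepts of linear-bounded systems are decidable. Our Theorem 2(a) shows that both are false as stated, because arguments ignored by the filter can carry out an arbitrary computation. The present proof therefore also closes a gap.

2. Recent accounts of the identifiability of finite classes appear in [5, Section 8.2] and [10, Lemma 19]. The usual learner chooses a minimal concept among those containing the examples seen. That requires testing examples for membership, which Theorem 2(a) excludes here. The sets $T_i$ of Lemma 2 avoid such tests, and also any ordering of the concepts by inclusion. They are a special case of Angluin's tell-tale sets [1].

3. Of the three hypotheses in the theorem of [7], linear-boundedness and the bound $m$ can both be dropped, by Theorem 1. The bound $k$ cannot be dropped even if the other two are kept, since a single machine for all $k$ would contradict Theorem 2(b). Our argument says nothing about classes with unbounded rule size, such as the simple flat systems of [6].

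**Open problem:** Which syntactic restrictions on the arguments ignored by the filter make the linear-bounded TRSs with at most $m$ rules inferable from positive data, with no bound on rule size?
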